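# Identification of the Lévy measure when the noise depends on the process

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Lévy process is observed with additive noise, at a fixed sampling distance and over an unbounded horizon. We ask what the law of the observed increments reveals about the Lévy measure when the noise may depend on the whole path, past and future. We give two sharp answers for processes with a Brownian part. First, let the noise be i.i.d. with an exponential moment, and let the Lévy density be positive and decay like $e^{-\omega(|x|)}$ on both sides, for a regular concave $\omega$. Then the Lévy measure is identified if and only if $\int_1^\infty\omega(x)x^{-2}dx=\infty$. Otherwise identification fails even for Gaussian white noise of known, arbitrarily small variance. Second, let the process have all moments, and let the noise be stationary and mixing fast enough for Ibragimov's central limit theorem. Then exactly the first four cumulants are identified. This remains so for noise which has all moments and mixes faster than any power. Thus the presence of jumps is identified, but if there are jumps, neither the volatility nor any value of the Lévy distribution function is.

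*Keywords:* coupling, endogenous microstructure noise, identification, Lévy process, stochastic geyser problem.

*AMS subject classifications:* primary, 60G51, 62M09; secondary, 60G10, 60E10.

## 1 Introduction

Let $X$ be a real Lévy process with triplet $(a,\sigma^2,\nu)$, so that $\mathbb E[e^{\mathrm iuX_t}]=e^{t\psi(u)}$ with

$$\psi(u)=\mathrm iau-\frac{\sigma^2u^2}2+\int\big(e^{\mathrm iux}-1-\mathrm iux1_{\{|x|\le1\}}\big)\nu(dx).\tag{1.1}$$

Its jumps are described by the Lévy distribution function, given by $U(y)=\nu([y,\infty))$ for $y>0$ and $U(y)=\nu((-\infty,y])$ for $y<0$. We write $\kappa_r$ for the cumulants of $X_1$. When they exist, $\kappa_2=\sigma^2+\int x^2\nu(dx)$ and $\kappa_r=\int x^r\nu(dx)$ for $r\ge3$.

Functional limit theorems for estimators of $U$ from high-frequency data are due to Bücher and Vetter (2013) and Nickl et al. (2016). Vetter (2014) considered noisy observations

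$$Z_{i\Delta}=X_{i\Delta}+V_{i\Delta}$$

and showed that a modified pre-averaging estimator has the same limit as in the absence of noise, provided that $\Delta\to0$ fast enough. See Comte and Genon-Catalot (2010) for pure jump processes. Vetter assumes that $V$ is i.i.d. and independent of $X$. Both properties are doubtful for financial data (Hansen and Lunde, 2006), and mixing conditions are now a common substitute for the first (Jacod et al., 2017). It is known that $\kappa_2$ can be recovered however the noise is correlated with $X$ (Hasbrouck, 1993). We ask how much of $\nu$ can be recovered.

We fix $\Delta$ and rescale time so that $\Delta=1$. A *model* is a pair $(X,V)$ such that the sequence $(X_i-X_{i-1},V_i)_{i\in\mathbb Z}$ is strictly stationary. The dependence between $X$ and $V$ is otherwise arbitrary. In particular, no adaptedness is required. The initial level of $X$ is treated as unknown, so we call two models *equivalent* if their observed increments $(Z_i-Z_{i-1})_{i\in\mathbb Z}$ have the same law. No amount of such data can separate equivalent models.

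Our first result concerns noise which is still i.i.d. Suppose that $\sigma^2>0$ and that the Lévy density is positive and decays like $e^{-\omega(|x|)}$, in the sense of Assumption 3.1. For noise with an exponential moment, Theorem 3.4 shows that the triplet is identified if and only if

$$\int_1^\infty\frac{\omega(x)}{x^2}\,dx=\infty.\tag{1.2}$$

If the integral converges, then data generated with independent Gaussian white noise are explained exactly by a different Lévy measure and Gaussian white noise of the same variance. Only the dependence between process and noise has changed.

Our second result concerns mixing noise and processes with $\sigma^2>0$ and moments of all orders. Theorem 3.7 shows that two such processes belong to equivalent models if and only if their first *four* cumulants agree. One of the two noise sequences can be Gaussian white noise of any variance. The other can have all moments and mix faster than any power. Light tails of $\nu$ give no protection here.

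The closest earlier work is on Rényi's stochastic geyser problem, which asks for the step law of a random walk observed with errors. Bártfai (1966) recovered it for steps with exponential moments and errors of order $o(\log n)$. The approximation of Komlós et al. (1975, 1976) shows that this order is sharp. Halász and Major (1977) showed that recovery can fail for general steps even with bounded errors. These results restrict the *size* of the errors. We restrict their *law*, so a counterexample has to control the laws of the process, the noise and their sum simultaneously.

We borrow the comparison of large deviations from Bártfai and the use of nested blocks from Komlós et al. The integral in (1.2) is that of Krein's criterion in the moment problem, and our regularity condition on $\omega$ is of the type used by Lin (1997).

Section 2 reviews pre-averaging and constructs the blocks. The theorems, their proofs and a discussion are in Section 3.

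## 2 Pre-averaging and a hierarchy of blocks

We write $\hat f(u)=\int e^{\mathrm i\langle u,x\rangle}f(x)dx$ and $\xi_i=X_i-X_{i-1}$. Objects belonging to a second model carry a tilde. To construct a model it suffices to construct $(\xi_i,V_i)$, since the path between integer times can be drawn from its conditional law.

Vetter's pre-averaged increment can be written as

$$\overline Z_{m,l}=\frac1m\sum_{r=0}^{m-1}(Z_{l+r}-Z_r),\qquad l\ge m.\tag{2.1}$$

If $V$ is i.i.d. and independent of $X$, its characteristic function is

$$\exp\Big((l-m+1)\psi(u)+2\sum_{r=1}^{m-1}\psi(ur/m)\Big)\,\big|\mathbb E[e^{\mathrm iuV_0/m}]\big|^{2m}.$$

For fixed $u$ and large $m$ this does not vanish, and the ratio for two consecutive values of $l$ is $e^{\psi(u)}$. Under independence the triplet is therefore always identified.

Without independence only the orders of magnitude survive. For $l=m=n$, weakly dependent noise contributes a term of order $n^{-1}$ to $n^{-1/2}\overline Z_{n,n}$, while $\kappa_r$ affects its law at order $n^{1-r/2}$. So $r=4$ is critical, and a weak dependence between $X$ and $V$ might imitate any cumulant of order five or more. To create this dependence at every scale, we need nested blocks. Dyadic blocks would leave a periodicity in the noise, so we use random markers, a standard device from ergodic theory.

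Set $n_j=4^j$ and attach i.i.d. uniform marks to the integers. Let $A_j$ be the set of all $r$ whose mark is the largest in $[r-n_j,r+n_j]$. Put $C_0=\mathbb Z$. For $j\ge1$, define $C_j$ with $A_j\subset C_j\subset C_{j-1}$ as follows. Between consecutive points $c<c'$ of $A_j$, start at $r=c$. As long as $c'-r>3n_j$, replace $r$ by the first point of $C_{j-1}$ in $[r+n_j,\infty)$ and add this point to $C_j$.

The *blocks of level $j$* are the integer intervals $(c,c']$ between consecutive points of $C_j$. This hierarchy is stationary and has three properties.

* **(H1)** Blocks of level $j$ have length between $n_j$ and $3n_j$. For $j\ge1$, each consists of between 2 and 12 blocks of level $j-1$, its *children*.
* **(H2)** If $c<c'$ lie in $A_j$, the blocks of level at most $j$ in $(c,c']$ are determined by the marks in $[c-n_j,c'+n_j]$.
* **(H3)** An interval of $k$ integers misses $A_j$ with probability at most $(2/3)^{\lfloor k/(3n_j)\rfloor}$.

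The first two follow by induction. For the third, note that a group of $3n_j$ consecutive integers meets $A_j$ whenever its largest mark lies in its middle third.

For a path $P$, a noise sequence $N$ and a block $I=(c,c']$, we define the *configuration*

$$[P,N]_I=\big((P_r-P_c+N_r)_{r\in I},\;P_{c'}-P_c\big)\in\mathbb R^I\times\mathbb R$$

and call its last coordinate its *total*. Configurations are additive in $(P,N)$, and those on the children of $I$ determine the one on $I$. Any change of a configuration which preserves its total can be achieved by changing only the noise on $I$.

## 3 The identification theory

We begin with i.i.d. noise, for which the tails of $\nu$ decide.

**Assumption 3.1** *The function $\omega:[0,\infty)\to[0,\infty)$ is increasing and concave with $\omega(0)=0$. For large $x$ it is continuously differentiable, and $x\omega'(x)$ increases to infinity. We have $\sigma^2>0$, and $\nu$ has a density $s$ such that, for positive constants $c_1,\dots,c_4$,*

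$$s(x)\ge c_1e^{-c_2\omega(|x|)}\quad(x\ne0),\qquad s(x)\le c_3e^{-c_4\omega(|x|)}\quad(|x|\ge1).$$

Concavity implies that $\omega$ is subadditive and that $\omega(x)/x$ is non-increasing.

**Lemma 3.2** *Let $(X,V)$ and $(\tilde X,\tilde V)$ be equivalent models in which $V$ and $\tilde V$ are i.i.d. The two triplets coincide in each of the following cases.*

*(a) $\mathbb E[e^{\lambda X_1}]<\infty$ for some $\lambda\ne0$.*

*(b) $|V_0|$ and $|\tilde V_0|$ have an exponential moment, and $\mathbb E[e^{\omega(|X_1|)}]<\infty$ for a function $\omega$ as in Assumption 3.1 which satisfies (1.2).*

**Proof.** We realise both models on one space so that their observed increments coincide. Call an index $i$ *good* if $|V_i|\le M$ and $|\tilde V_i|\le M$. Between two good indices, the increments of $X$ and $\tilde X$ differ by at most $4M$.

Let $\pi_M$ be the larger of $P(|V_0|>M)$ and $P(|\tilde V_0|>M)$. If none of $2m$ given indices is good, one of the two noise sequences exceeds $M$ in modulus at $m$ of them. This has probability at most $2(4\pi_M)^m$.

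Choose $c$ such that $P(|\xi_1|\le c)$ and $P(|\tilde\xi_1|\le c)$ are at least $1/2$, and set $L_R(\lambda)=\mathbb E[e^{\lambda\xi_1}1_{\{|\xi_1|\le R\}}]$. Integrate $e^{\lambda(X_n-X_0)}$ over the event that $|\xi_i|\le R$ for $1\le i\le n$ and that the $2m$ steps on either side are bounded by $c$. The result is at least $16^{-m}L_R(\lambda)^n$.

If there are good indices $i\in(-2m,0]$ and $k\in[n,n+2m)$, then on this event $X_n-X_0$ differs from $\tilde X_k-\tilde X_i$ by at most $4(mc+M)$. We sum over $(i,k)$. On the event that no good pair exists, or that some step of $\tilde X$ in this range exceeds $R'$ in modulus, we use the Cauchy–Schwarz inequality. This gives

$$\begin{aligned}16^{-m}L_R(\lambda)^n\le{}&4m^2e^{4|\lambda|(mc+M)}\max_{n\le k\le n+4m}\tilde L_{R'}(\lambda)^k\\&+L_R(2\lambda)^{n/2}\Big(4(4\pi_M)^m+(n+4m)P(|\tilde\xi_1|>R')\Big)^{1/2}.\end{aligned}\tag{3.1}$$

The same inequality holds with the models exchanged.

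For (a), fix $\lambda$ and $R$, and take $R'=\infty$, $m=\lceil\varepsilon n\rceil$ and $M=\sqrt n$. The last term in (3.1) decays faster than exponentially. Taking $n$th roots and letting first $n\to\infty$, then $\varepsilon\to0$ and then $R\to\infty$ gives $L_\infty(\lambda)\le\tilde L_\infty(\lambda)$. By symmetry the moment generating functions agree. They are finite on a non-degenerate interval, so the laws agree.

For (b), note that $|\tilde\xi_1|\le|\xi_1|+|V_0|+|V_1|+|\tilde V_0|+|\tilde V_1|$. After multiplying $\omega$ by a small constant, Hölder's inequality shows that $\mathbb E[e^{\omega(|\tilde\xi_1|)}]$ is finite as well. Both laws have all moments, since $\omega(x)/\log x\to\infty$.

By (1.2), there are infinitely many $n$ with $\omega(n)\ge n/\log^2n$. Along these we take

$$R=R'=n,\qquad m=M=\lceil n^{2/3}\rceil,\qquad\lambda=\log^{-3}n.$$

For large $n$, concavity gives $2\lambda|x|\le\omega(|x|)/2$ on $|x|\le n$. Taylor's formula therefore yields, for every fixed $q$,

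$$L_n(\lambda)=\sum_{r=0}^q\mathbb E[\xi_1^r]\frac{\lambda^r}{r!}+O(\lambda^{q+1}),\tag{3.2}$$

and likewise for $\tilde L_n$ and at $2\lambda$. The left side of (3.1) is thus at least $e^{-Cn\lambda}$, whereas its last term is at most $e^{-c'n/\log^2n}$ for some $c'>0$. Using symmetry, we obtain $|L_n(\lambda)-\tilde L_n(\lambda)|\le Cn^{-1/3}$. This is smaller than every power of $\lambda$, so by (3.2) all moments agree.

It remains to check Carleman's condition $\sum_r\mathbb E[\xi_1^{2r}]^{-1/(2r)}=\infty$, under which the moments determine the law. For large $r$, choose $x_r$ with $x_r\omega'(x_r)=r$. Then $x^re^{-\omega(x)}\le x_r^r$ for all $x\ge0$, so $\mathbb E[|\xi_1|^r]^{1/r}\le Cx_r$. Moreover, for a suitable $x_0$,

$$\sum_r\frac1{x_r}=\int_0^\infty\#\{r:x_r\le x\}\frac{dx}{x^2}\ge\int_{x_0}^\infty\big(x\omega'(x)-C\big)\frac{dx}{x^2}=\infty$$

by (1.2) and integration by parts. Since $x_r$ increases, the sum over even $r$ diverges too. □

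The next lemma is the converse. It needs only a lower bound on $\nu$, so it includes two-sided power tails.

**Lemma 3.3** *Suppose that $\sigma^2>0$ and $\nu(dx)\ge ce^{-\omega(|x|)}dx$ on $\mathbb R\setminus\{0\}$. Here $c>0$, and $\omega$ is increasing and concave with $\omega(0)=0$ and $\int_1^\infty\omega(x)x^{-2}dx<\infty$. Let $V$ be i.i.d. $N(0,\tau^2)$ with $\tau>0$, independent of $X$. Then $(X,V)$ is equivalent to a model $(\tilde X,\tilde V)$ in which $\tilde V$ is i.i.d. $N(0,\tau^2)$ and $\tilde\nu\ne\nu$.*

**Proof.** We perturb $\nu$ at high frequencies only, and then write down a joint density of steps and noise which hides the perturbation.

*The perturbation.* Put $w(x)=e^{-\omega(|x|)}/(1+x^2)$. Subadditivity gives

$$w*w\le2\pi w,\qquad w(x-y)\le2w(x)/w(y).\tag{3.3}$$

An independent Lévy process can be added to both models at the end. We may therefore assume that $X$ is the sum of a Brownian motion with variance $\sigma^2$ and a compound Poisson process with Lévy density $cw$. By (3.3) and the Poisson series, the density $p$ of $X_1$ satisfies $w/C\le p\le Cw$ and $|p'|\le Cw$.

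We use a theorem of Ingham (1934). If $\epsilon(x)$ decreases to zero and $\int^\infty\epsilon(x)x^{-1}dx<\infty$, then every interval supports a non-zero function whose Fourier transform is $O(e^{-|x|\epsilon(|x|)})$. Taking the squared modulus of such a transform, we obtain a probability density $K\le Cw^4$ such that $\hat K(u)=0$ for $|u|\ge1$.

Let $\rho$ be the convolution of $p$ with $\Omega K(\Omega\,\cdot)$, where $\Omega\ge1$. Then $\hat\rho$ vanishes outside $[-\Omega,\Omega]$, and by (3.3)

$$|p(x)-\rho(x)|\le\frac{Cw(x)}\Omega\int\frac{|y|K(y)}{w(y)}dy.$$

Set $\varepsilon=1/18$ and fix $\Omega$ so large that $|p-\rho|\le\varepsilon\rho/2$. In particular, $\rho$ is comparable to $w$.

For small $\varepsilon_1>0$, add $d(x)=\varepsilon_1K(x)\cos((\Omega+2)x)$ to the density of the compound Poisson part. This defines $\tilde X$. Let $\tilde p$ be the density of $\tilde X_1$ and put $b=p-\tilde p$. Then $\hat b=\hat p\,(1-e^{\hat d})$ vanishes on $[-\Omega-1,\Omega+1]$, and $|b|\le C\varepsilon_1w$ by (3.3). For small $\varepsilon_1$, both $\eta=p-\rho$ and $\tilde\eta=\tilde p-\rho$ are bounded in modulus by $\varepsilon\rho$.

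*Two identities.* Let $h(t)=1_{\{t>0\}}-\int_{-\infty}^tK$ and

$$Q(x,y)=\int h(t)\,b(x+t)\,\rho(y-t)\,dt.$$

Since $\int|h|w^{-2}<\infty$, we have $|Q(x,y)|\le C\varepsilon_1\rho(x)\rho(y)$. Further, $\hat Q(u,u')=\hat h(u'-u)\hat b(u)\hat\rho(u')$ and $-\mathrm iz\hat h(z)=1-\hat K(z)$. We have $|u-u'|\ge1$ wherever $\hat b(u)\hat\rho(u')\ne0$. Hence

$$\mathrm i(u-u')\hat Q(u,u')=\hat b(u)\hat\rho(u'),\qquad\hat Q(0,0)=0.\tag{3.4}$$

Next, let $\zeta$ be the multiple of a logistic density with $\hat\zeta(g)=e^{\tau^2/2}g/\sinh(\tau^2g)$. A direct computation gives

$$\hat\zeta(g)\,\mathbb E[\sin(V_0)e^{\mathrm igV_0}]=\mathrm ig\,\mathbb E[e^{\mathrm igV_0}].\tag{3.5}$$

As $\zeta$ has exponential tails and $\omega(x)=o(x)$, we have $\int\zeta w^{-2}<\infty$.

*The joint density.* Fix $N$, and let $x=(x_1,\dots,x_N)$ and $v=(v_0,\dots,v_N)$. For an integer interval $J=[i,j]\subset[1,N]$ and $i\le k<j$, put

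$$F_{J,k}(x)=Q(x_k,x_j)\prod_{i\le r<k}\eta(x_r)\prod_{k<r<j}\tilde\eta(x_r).$$

With $\mathbf e_l$ denoting the unit vectors, define

$$T_J(x,v)=\rho(x_j)\prod_{i\le r<j}\tilde\eta(x_r)+\sum_{i\le k\le l<j}\sin(v_l)\int F_{J,k}\big(x-t(\mathbf e_l-\mathbf e_{l+1})\big)\zeta(t)\,dt.$$

This involves only coordinates with indices in $J$. Let $\varphi$ be the density of $V_0$, and set

$$f(x,v)=\prod_{r=0}^N\varphi(v_r)\sum_{\mathcal P}\prod_{J\in\mathcal P}T_J(x,v),$$

where $\mathcal P$ runs through the partitions of $[1,N]$ into intervals.

We show that $f>0$ by the induction familiar from polymer expansions. Write $t_J=T_J/\prod_{r\in J}\rho(x_r)$, so that $t_J=1$ for singletons. Let $m=j-i\ge1$. By (3.3), each integral in $T_J$ is bounded by $C\varepsilon_1\varepsilon^{m-1}\prod_{r\in J}\rho(x_r)$, where $C$ does not depend on $J$ or $N$. We fix $\varepsilon_1$ so small that $C\varepsilon_1\le\varepsilon$. Then $|t_J|\le(1+m^2)\varepsilon^m\le6^{-m}$.

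Let $\Xi_j$ be the sum of $\prod t_J$ over the partitions of $[1,j]$, with $\Xi_0=1$. Then

$$\Xi_j=\Xi_{j-1}+\sum_{m=1}^{j-1}t_{[j-m,j]}\,\Xi_{j-m-1}.$$

If $\Xi_r\ge\Xi_{r-1}/2>0$ for all $1\le r<j$, the last sum is at most $\Xi_{j-1}\sum_{m\ge1}3^{-m}=\Xi_{j-1}/2$ in modulus. The inequality thus extends to $j$, and $f>0$.

*The three laws.* Since $\mathbb E[\sin V_0]=0$, integrating out $v$ leaves only the first term of each $T_J$. Summing over $\mathcal P$ expands the product

$$\rho(x_N)\prod_{r<N}(\rho+\tilde\eta)(x_r)=\rho(x_N)\prod_{r<N}\tilde p(x_r).$$

So $f$ is a probability density, and $x_1,\dots,x_{N-1}$ are i.i.d. with density $\tilde p$.

Since $\tilde\eta$ and $Q$ integrate to zero, integrating out $x$ leaves only the partition into singletons. So $v_0,\dots,v_N$ are i.i.d. $N(0,\tau^2)$.

The characteristic function of $(x_r+v_r-v_{r-1})_{r\le N}$ at $u$ is $\hat f(u,g)$, where $g_r=u_r-u_{r+1}$ and $u_0=u_{N+1}=0$. We factor out $\prod_r\hat\varphi(g_r)$. By (3.5), the term $(k,l)$ of $T_J$ contributes $\mathrm ig_l\hat F_{J,k}(u)$, the transform being taken in the coordinates of $J$. Summing over $l$ gives $\mathrm i(u_k-u_j)\hat F_{J,k}(u)$. By (3.4) and $b=\eta-\tilde\eta$, the whole contribution of $J$ is

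$$\hat\rho(u_j)\Big(\prod_{i\le r<j}\hat{\tilde\eta}(u_r)+\sum_{i\le k<j}\hat b(u_k)\prod_{i\le r<k}\hat\eta(u_r)\prod_{k<r<j}\hat{\tilde\eta}(u_r)\Big)=\hat\rho(u_j)\prod_{i\le r<j}\hat\eta(u_r).$$

Summing over $\mathcal P$ gives $\hat f(u,g)=\hat\rho(u_N)\prod_{r<N}\hat p(u_r)\prod_r\hat\varphi(g_r)$. The first $N-1$ noisy increments therefore have the same law as in the model $(X,V)$.

Finally, extend $(x,v)$ by zeros and move the origin to a uniformly chosen point of $[1,N]$. The resulting laws are tight. Every weak limit as $N\to\infty$ is stationary and has the three required marginal laws. □

**Theorem 3.4** *Let $X$ satisfy Assumption 3.1.*

*(a) Suppose that (1.2) holds. If $(X,V)$ and $(\tilde X,\tilde V)$ are equivalent and both noise sequences are i.i.d. with an exponential moment, then the triplets coincide. No condition on $\tilde X$ is needed.*

*(b) Suppose that (1.2) fails. Then for every $\tau>0$ there are equivalent models $(X,V)$ and $(\tilde X,\tilde V)$ with $\tilde\nu\ne\nu$, in which both noise sequences are i.i.d. $N(0,\tau^2)$ and $V$ is independent of $X$.*

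**Proof.** The function $e^{c_4\omega(|x|)/2}$ is submultiplicative and $\nu$-integrable on $|x|\ge1$. It is therefore integrable under the law of $X_1$ (Sato, 1999, Theorem 25.3), and Lemma 3.2(b) gives (a). Part (b) is Lemma 3.3 applied to $c_2\omega$. □

For example, if $\sigma^2>0$ and $s(x)=\exp(-|x|/\log^\gamma(e+|x|))$ with $\gamma\ge0$, identification in this sense holds exactly for $\gamma\le1$.

We turn to mixing noise. Let $\alpha(k)\le\beta(k)$ be the strong mixing and absolute regularity coefficients of the sequence $V$. We consider the condition

$$\mathbb E[|V_0|^{2+\epsilon}]<\infty\quad\text{and}\quad\sum_k\alpha(k)^{\epsilon/(2+\epsilon)}<\infty\qquad\text{for some }\epsilon>0.\tag{3.6}$$

By Ibragimov (1962), it implies that $n^{-1/2}\sum_{r=1}^n(V_r-\mathbb E[V_0])$ is bounded in $L^2$ and converges in law to a centred, possibly degenerate, normal variable.

**Lemma 3.5** *Let $(X,V)$ and $(\tilde X,\tilde V)$ be equivalent. If both processes have fourth moments and both noise sequences satisfy (3.6), then $\kappa_r=\tilde\kappa_r$ for $r\le4$.*

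**Proof.** The means agree, because $(Z_n-Z_0)/n\to\kappa_1$ in probability. We may therefore centre both processes and both noise sequences. By (2.1),

$$n^{-1/2}\overline Z_{n,n}=S_n+\frac{N_n}n,\qquad S_n=n^{-1/2}\sum_{k=1}^{2n-1}\frac{k\wedge(2n-k)}n\,\xi_k.$$

Here $N_n$ is the difference of two normalised sums of $n$ noise variables. For fixed $u$, equivalence implies

$$\mathbb E[e^{\mathrm iu\tilde S_n}]-\mathbb E[e^{\mathrm iuS_n}]=\frac{\mathrm iu}n\Big(\mathbb E[N_ne^{\mathrm iuS_n}]-\mathbb E[\tilde N_ne^{\mathrm iu\tilde S_n}]\Big)+O(n^{-2}).\tag{3.7}$$

On the other hand,

$$\mathbb E[e^{\mathrm iuS_n}]=\exp\Big(\sum_{r=2}^4\frac{\kappa_r(\mathrm iu)^r}{r!}\,c_{r,n}\,n^{1-r/2}+o(n^{-1})\Big),$$

where the constants $c_{r,n}\to2/(r+1)$ are the same in both models. Since (3.7) is $O(1/n)$, we obtain $\kappa_2=\tilde\kappa_2$ and $\kappa_3=\tilde\kappa_3$. If $\kappa_2=0$ we are done, so let $\kappa_2>0$.

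Along a subsequence, $(S_n,N_n)$ converges in law to a pair $(G,N)$. Here $G\sim N(0,2\kappa_2/3)$, and $N$ is a difference of two normal variables, which need not be jointly normal. Put $m(G)=\mathbb E[N\mid G]$ and define $\tilde m$ in the same way. By Jensen's and Hölder's inequalities,

$$\mathbb E\big[e^{|m(G)-\tilde m(G)|}\big]<\infty.\tag{3.8}$$

Multiplying (3.7) by $n$ and using uniform integrability, we find

$$\mathrm iu\,\mathbb E\big[(m-\tilde m)(G)e^{\mathrm iuG}\big]=(\tilde\kappa_4-\kappa_4)\frac{u^4}{60}\,\mathbb E[e^{\mathrm iuG}].$$

If $\kappa_4\ne\tilde\kappa_4$, Fourier inversion shows that $m-\tilde m$ is almost everywhere a polynomial of degree three. This contradicts (3.8). □

For the converse, suppose that $X$ and $\tilde X$ have all moments, positive volatilities and the same first four cumulants. Rescaling space, we may assume $\sigma^2,\tilde\sigma^2\ge2$. Let $Y$ and $\tilde Y$ be the Lévy processes obtained by lowering $\sigma^2$ by one and $\tilde\sigma^2$ by two. Fix $\tau>0$ and put $q_j=1/(j(j+1))$ for $j\ge1$, so that $\sum_jq_j=1$.

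A *pair of level $j$* is a pair $(B,W)$ in which $B$ is a centred Gaussian random walk with step variance $q_j$ and $W$ is i.i.d. $N(0,\tau^2q_j)$. The two need not be independent. A quantity is *negligible* if it is $O(n_j^{-r})$ for every $r$, uniformly over blocks of level $j$. We write $\approx$ between random vectors, or between signed measures, whose total variation distance is negligible.

Given a random variable $G_I$ attached to a block $I$, let $\Gamma_I$ be the linear path from $0$ to $G_I$ on $I$ plus an independent standard discrete Brownian bridge. The following lemma lets $G_I$ carry the difference between the higher cumulants, and it moves this difference from the children of $I$ to $I$ itself.

**Lemma 3.6** *For each block $I$ of level $j$ and length $l$ there is a variable $G_I$ whose law depends only on $(j,l)$ and has density at most 2 with respect to $N(0,l)$. For $j\ge1$ there is also a pair $(\tilde B,\tilde W)$ of level $j$ on $I$, whose law depends only on $j$ and the lengths of the children. These satisfy*

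$$\tilde Y_l+G_I\approx Y_l,\tag{3.9}$$

$$[\Gamma^-_I+B,\,W]_I\approx[\Gamma_I+\tilde B,\,\tilde W]_I.\tag{3.10}$$

*Here $\Gamma_I^-$ is the concatenation of independent paths $\Gamma_{I'}$ over the children $I'$, and $(B,W)$ is a pair of level $j$. All ingredients are independent, except for $\tilde B$ and $\tilde W$.*

**Proof.** Only large $j$ matter. For the finitely many others we take $G_I$ Gaussian and $\tilde B,\tilde W$ independent. Write $n=n_j$ and $\theta=n^{-9/20}$. We use two facts on $\mathbb R^m$, $m\le12$.

First, $\|f\|_1\le C\sum_{|\gamma|\le m}\|\partial^\gamma\hat f\|_2$. Consider two signed measures whose Fourier transforms are of the form $\exp(-\sum_il_iu_i^2/2)$, with $n/4\le l_i\le3n$, times a function whose derivatives up to order $m$ are bounded by a fixed power of $n$. If the transforms agree on $|u|\le\theta$, then the distance between the measures is negligible, because $n\theta^2=n^{1/10}$.

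Second, call a smooth function $M$ *admissible* if it vanishes at $0$ and for $|u|\ge2$, satisfies $M(-u)=\overline{M(u)}$, and has each derivative bounded independently of $j$ and $I$. Define the real function $f_M$ by $\hat f_M(u)=M(u/\theta)$. Let $\phi$ be a centred normal density with independent coordinates whose variances lie between $q_jn/4$ and $3n$. Then there is a function $H$ with

$$|H|\le C,\qquad\int H\phi=0,\qquad H\phi\approx f_M*\phi.\tag{3.11}$$

Indeed, $\|f_M\|_1\le C$, and the part of $f_M$ outside $|y|\le n^{0.46}$ is negligible. We drop that part, and then the negligible part of the convolution outside $|x|\le n^{0.51}$. For the remaining $x$ and $y$ we have $\phi(x-y)/\phi(x)\le\exp(4|x||y|/(q_jn))\le C$. Dividing by $\phi$ thus gives a bounded function. Its mean is negligible because $M(0)=0$, and we subtract it.

Let $\chi$ be a smooth even cutoff which equals 1 on $|u|\le1$ and 0 on $|u|\ge2$. Put $\delta=\psi-\tilde\psi$. This function is smooth and vanishes to fifth order at the origin. As $n\theta^5=n^{-5/4}$, the formula

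$$M(u/\theta)=n^{5/4}\chi(u/\theta)\big(e^{l\delta(u)}-1\big)$$

defines an admissible $M$. Let $G_I$ have density $(1+n^{-5/4}H)\phi$, where $\phi$ is the $N(0,l)$ density and $H$ comes from (3.11). Up to a negligible error, its law is the signed measure with transform

$$e^{-lu^2/2}\big(1+\chi(u/\theta)(e^{l\delta(u)}-1)\big).\tag{3.12}$$

On $|u|\le\theta$ this is the ratio of the characteristic functions of $Y_l$ and $\tilde Y_l$. Since $Y$ has volatility at least one, the first fact gives (3.9).

Let the children $I_1,\dots,I_m$ of $I$ have lengths $l_1,\dots,l_m$, and let $b\in\mathbb R^m$ collect the increments of $B$ over them. Project $W$ orthogonally onto the functions on $I$ which interpolate linearly between the endpoints of the children and vanish at both ends of $I$. Let $t\in\mathbb R^{m-1}$ be the values of the projection at the interior endpoints.

The covariance matrix $\Sigma$ of $t$ is $\tau^2q_j$ times the inverse Gram matrix of the corresponding hat functions. That Gram matrix dominates the identity and has diagonal entries at most $3n$. Hence $\|\Sigma\|\le\tau^2$, and $D_i=(\Sigma^{-1}t)_i$ is normal with variance at most $3n/(\tau^2q_j)$. Gaussian integration by parts gives $\mathbb E[D_ie^{\mathrm i\langle g,t\rangle}]=\mathrm ig_i\mathbb E[e^{\mathrm i\langle g,t\rangle}]$.

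Set

$$R(u)=\sum_il_i\delta(u_i)-l\delta(\bar u),\qquad\bar u=\sum_il_iu_i/l.$$

This vanishes when all coordinates of $u$ are equal. Integrating along $u^{(s)}=su+(1-s)(u_m,\dots,u_m)$, we obtain

$$\chi(u/\theta)\big(e^{R(u)}-1\big)=n^{-4/5}\sum_{i<m}\mathrm i(u_i-u_{i+1})M_i(u/\theta),\tag{3.13}$$

where

$$M_i(u/\theta)=-\mathrm i\,n^{4/5}\chi(u/\theta)\sum_{r\le i}\int_0^1(\partial_re^R)(u^{(s)})\,ds.$$

Since $n\theta^4=n^{-4/5}$, each $M_i$ is admissible. Take $H_i$ from (3.11), with $\phi$ the density of $b$. We define the law of $(\tilde B,\tilde W)$ by the density

$$1+n^{-4/5}\sum_{i<m}H_i(b)\,D_i1_{\{|D_i|\le n^{3/5}\}}\tag{3.14}$$

with respect to the law of the independent pair $(B,W)$. This density is $1+O(n^{-1/5})$, hence positive for large $j$. Both factors of each summand are centred, so *both marginals are unchanged*.

It remains to prove (3.10). Each side is a piecewise linear configuration plus an independent remainder. The remainder consists of Gaussian bridges on the children and the part of the noise orthogonal to the projection, and it has the same law on both sides. With $t_0=t_m=\tilde t_0=\tilde t_m=0$, the piecewise linear parts have the increments

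$$\big(G_{I_i}+b_i+t_i-t_{i-1}\big)_{i\le m}\qquad\text{and}\qquad\big(l_iG_I/l+z_i+\tilde b_i+\tilde t_i-\tilde t_{i-1}\big)_{i\le m}.$$

Here $z$ consists of the increments of the bridge in $\Gamma_I$ and has characteristic function $\exp(-\sum_il_iu_i^2/2+l\bar u^2/2)$. On either side the total is the sum of the $m$ entries, so it suffices to compare these two vectors.

At negligible cost we replace the laws of the $G$'s by the signed measures (3.12), remove the indicator in (3.14), and replace $H_i\phi$ by $f_{M_i}*\phi$. By (3.13), on $|u|\le\theta$ the change from $(b,t)$ to $(\tilde b,\tilde t)$ then multiplies the transform by exactly $e^{R(u)}$. On this ball, both transforms therefore equal

$$\exp\Big(\sum_il_i\big(\delta(u_i)-u_i^2/2\big)\Big)\,\mathbb E\Big[e^{\mathrm i\sum_iu_i(b_i+t_i-t_{i-1})}\Big].$$

The first fact gives (3.10). □

We can now prove the second main result. The negligible errors in Lemma 3.6 become rare local corrections of the noise.

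**Theorem 3.7** *Let $X$ and $\tilde X$ be Lévy processes with moments of all orders and $\sigma^2,\tilde\sigma^2>0$. The following statements are equivalent.*

*(i) There are equivalent models $(X,V)$ and $(\tilde X,\tilde V)$ whose noise sequences satisfy (3.6).*

*(ii) $\kappa_r=\tilde\kappa_r$ for $r=1,2,3,4$.*

*(iii) For every $\tau>0$ there are equivalent models $(X,V)$ and $(\tilde X,\tilde V)$ such that $\tilde V$ is i.i.d. $N(0,\tau^2)$, while $V$ is centred, has moments of all orders and satisfies $\beta(k)=O(k^{-r})$ for every $r$.*

**Proof.** Clearly (iii) implies (i), and (i) implies (ii) by Lemma 3.5. Assume (ii), with the normalisation made above. Laws on blocks are understood conditionally on the hierarchy.

*The model for $\tilde X$.* Draw the pairs from Lemma 3.6 independently on all blocks of all levels $j\ge1$. Concatenating those of level $j$ gives a pair $(\tilde B^j,\tilde W^j)$ on $\mathbb Z$. Take an independent copy of $\tilde Y$ and an independent standard Gaussian walk $B^0$, and set

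$$\tilde X=\tilde Y+B^0+\sum_{j\ge1}\tilde B^j,\qquad\tilde V=\sum_{j\ge1}\tilde W^j.$$

The marginals of every pair are exact. Hence $\tilde X$ has the required law and $\tilde V$ is i.i.d. $N(0,\tau^2)$. Stationarity is inherited from the hierarchy.

For a block $I$ of level $j\ge1$ and length $l$, let $\Pi_I$ be the law of

$$\Big[\tilde Y+\Gamma_I+\sum_{i=1}^j\tilde B^i,\ \sum_{i=1}^j\tilde W^i\Big]_I,$$

with $\Gamma_I$ independent of the rest. Let $\lambda_I$ be the law of $Y_l$ convolved with $N(0,l\sum_{i\le j}q_i)$. By (3.9), the law of the total under $\Pi_I$ is at negligible distance from $\lambda_I$. We replace the total by a maximally coupled variable of law $\lambda_I$. This gives a law $\Pi_I^*\approx\Pi_I$ under which the total has law exactly $\lambda_I$. For each $q$, all coordinates have $L^q$ norm $O(n_j)$ under $\Pi_I^*$. For blocks of level zero, let $\Pi_I^*$ be the law of $[Y,0]_I$.

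*The model for $X$.* Let $Y$ and all $B^j$, $W^j$, $j\ge1$, be independent of each other and of the marks, where $(B^j,W^j)$ is a pair of level $j$. Put $X=Y+\sum_jB^j$. We construct corrections $E^1,E^2,\dots$ such that, on the blocks $I$ of level $j$, the configurations

$$\Big[Y+\sum_{i=1}^jB^i,\ \sum_{i=1}^j(W^i+E^i)\Big]_I\tag{3.15}$$

are independent with laws $\Pi_I^*$. This holds for $j=0$.

Suppose that it holds for $j-1$, and let $\Pi_I^-$ be the law of (3.15) with $E^j=0$. Its total has law exactly $\lambda_I$. Replacing $\Pi_{I'}^*$ by $\Pi_{I'}$ on the at most twelve children and then applying (3.10) gives

$$\Pi_I^-\approx\Pi_I\approx\Pi_I^*.$$

Two laws with the same law of the total can be coupled so that the totals always agree, while the configurations differ with probability equal to the total variation distance. Indeed, put their common part on the diagonal and couple the remainders conditionally on the total.

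We realise this coupling as a function of the configuration and a fresh uniform variable attached to the right endpoint of $I$. The function is chosen to depend only on the shape of the hierarchy inside $I$. Since the total is preserved, the change of configuration is a change of the noise on $I$, and we call it $E^j$. This completes the induction.

The probability $\varepsilon_j=P(E_0^j\ne0)$ is negligible, and the Cauchy–Schwarz inequality gives $\|E_0^j\|_q\le C_qn_j\varepsilon_j^{1/(2q)}$. Hence

$$V=\sum_{j\ge1}(W^j+E^j)$$

converges in every $L^q$. The construction commutes with shifts, so $(X,V)$ is a model. Centring $V$ does not change the observed increments.

*Equivalence.* Fix a finite window. By stationarity and (H1), it lies in a single block $I$ of level $j$ with probability tending to one. On this window, the observed increments of (3.15) converge in probability to those of $X+V$. Their law is also within $o(1)$ in total variation of the corresponding law under $\Pi_I$.

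We can realise $\Gamma_I$ as $B^0$ plus a linear function. Its slope is $1/l$ times the difference between $G_I$ and the increment of $B^0$ over $I$, and so it tends to zero in probability. The observed increments under $\Pi_I$ therefore converge in law to those of $\tilde X+\tilde V$. Thus the two models are equivalent.

*Mixing.* Collect at each integer its mark, its steps of $Y$ and of all $B^j$, its values of all $W^j$, and its uniform variables. These inputs form an i.i.d. sequence.

For large $k$, take the largest $j$ with $n_j^2\le k$. Consider the event that $E_0^i=0$ for all $i>j$ and that $A_j$ meets both $[-k+n_j,0)$ and $[0,k-n_j]$. By (H3) and the bound on $\varepsilon_i$, its complement has probability $p_k=O(k^{-r})$ for every $r$. By (H2), on this event $V_0$ agrees with a fixed function of the inputs in $[-k,k]$.

Put $k'=\lfloor(k-1)/2\rfloor$. For each $i\ge0$, replace $V_{-i}$ and $V_{k+i}$ by the corresponding approximations of radius $k'+i$. The two resulting families depend on disjoint inputs and are independent. Consequently

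$$\beta(k)\le6\sum_{i\ge k'}p_i=O(k^{-r})$$

for every $r$. □

**Remark 3.8** A Lévy process with fourth moments has jumps if and only if $\kappa_4>0$. By Lemma 3.5, the presence of jumps is therefore identified under (3.6), however the noise depends on the process.

Now let $X$ be as in Theorem 3.7, with $\kappa_4>0$. By the Cauchy–Schwarz inequality, every process with the same four cumulants satisfies $\tilde\sigma^2\le\kappa_2-\kappa_3^2/\kappa_4$. Conversely, every

$$\tilde\sigma^2\in\big(0,\ \kappa_2-\kappa_3^2/\kappa_4\big)$$

occurs. To see this, let $x^2\tilde\nu(dx)$ be the multiple of a normal law with mass $\kappa_2-\tilde\sigma^2$, first moment $\kappa_3$ and second moment $\kappa_4$. This $\tilde\nu$ has a positive density. For any $y\ne0$, it can be perturbed on a compact set away from zero, orthogonally to $x^2$, $x^3$ and $x^4$, so that $\tilde U(y)$ changes. Hence neither $\sigma^2$ nor any value $U(y)$ is identified. □

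**Remark 3.9** Vetter (2014) works with Lévy measures on $(0,\infty)$. These processes have negative exponential moments. By Lemma 3.2(a), they are identified under any i.i.d. noise, with neither independence nor a moment condition. If they have all moments and $\sigma^2>0$, Theorem 3.7 applies to them as well. So passing from i.i.d. noise to noise which mixes faster than any power reduces the identified information from the whole triplet to four numbers. In particular, $V$ in Theorem 3.7(iii) cannot in general be taken i.i.d. □

**Remark 3.10** The results hold for every fixed $\Delta$, but the equivalent models depend on $\Delta$. They therefore do not conflict with consistency as $\Delta\to0$ under a fixed noise law. Our constructions use a Brownian part and let the noise depend on future increments of the process. Lemmas 3.2 and 3.5 need no Brownian part, but we have not proved their converses for pure jump processes. We also leave open exactly which functionals of $\nu$ remain identified under i.i.d. noise when (1.2) fails. □
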